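# Optimal Risk Bounds for Random Regression Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caponnetto and Smale proved that, under a weak learning hypothesis, a regression graph built from random cuts and $m$ samples has excess risk of order $m^{-1/6}$, up to a logarithm. We show that the minimax rate under the same hypothesis is $m^{-2/5}$, with no logarithmic factor, and that a regression graph attains it. For polynomial-time estimators the best exponent is $1/3$, provided that continuous learning with errors is hard. Both results rest on an exact description of the hypothesis in terms of level sets.

## 1. Introduction

A regression tree can only refine its partition of the input space, whereas a regression graph may also merge cells. Mansour and McAllester [16] analyzed merges as a boosting device, and Kalai [13] carried them over to regression. Caponnetto and Smale [3] allowed cuts of any shape, drawn at random. They assumed a weak learning hypothesis with a constant $V$ (Hypothesis 1 below). For outputs bounded by $M\le V$, their Theorem 1 gives, with confidence $1-2\delta$,

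$$\|\hat f-f_\rho\|_\rho^2\le 48V^2\Big(\frac{M^2}{V^2}\,\frac{\log(m/\delta)}{\sqrt m}\Big)^{1/3}.$$

Boosting on level sets later reappeared in the theory of multicalibration [9], [10]. Under Hypothesis 1 the excess risk is at most a multiple of the $\ell_1$ swap multicalibration error against linear combinations of cuts. For linear classes this error can be driven to order $m^{-1/3}$, up to logarithmic and complexity factors [15], [12], [7]. We therefore regard $1/3$ as the best exponent implicit in earlier work. The rate $m^{-2/3}$ for swap-agnostic learning [18] leads no further, because the gain of a split controls only the square of the risk. For multicalibration itself, the exponent $1/3$ cannot be improved in general [4].

Our purpose is to find the true exponent, with and without a limit on computation. Theorems 1, 2, 4 and 5 give the following answer.

**Corollary 1.** *Let $V\ge M$ and $m\ge V^2/M^2$. In the worst case over input spaces and families of cuts, the minimax excess risk under Hypothesis 1, at confidence $9/10$, is within absolute constant factors of*

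$$M^2\Big(\frac{V^2}{M^2m}\Big)^{2/5},$$

*and it is attained by a regression graph with random cuts. A graph with excess risk $O(MVm^{-1/3})$ can be built in polynomial time. If continuous learning with errors is hard (Hypothesis 2), no polynomial-time estimator attains an exponent larger than $1/3$, even for $M=1$ and $V=3$.*

The starting point is Theorem 3. It says that Hypothesis 1 holds if and only if every level of $f_\rho$ is separated, with a margin, by an affine function of the cuts. Such functions are close relatives of Kalai's nested halfspace functions [14]. The necessity of the condition lets us replace small greedy steps by a binary search on the value of $f_\rho$.

Our algorithms differ from the greedy one of [3], for which we prove nothing new. The minimax algorithm uses exhaustive search. The lower bounds use spaces whose dimension grows with $m$, and smaller classes, such as a ball of an RKHS, admit faster rates [2].

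Section 2 contains the algorithms and their risk bounds. Section 3 characterizes the hypothesis and does not depend on those bounds. Section 4 gives the two lower bounds. Auxiliary propositions are stated where they are needed and proved in Appendices A and B.

## 2. The learning problem

We observe independent samples $(x_i,y_i)$, $i=1,\dots,m$, from a probability measure $\rho$ on $X\times[-M,M]$. The marginal on $X$ is $\rho_X$, the regression function is $f_\rho:X\to[-M,M]$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. The excess risk of an estimator $\hat f$ is $\|\hat f-f_\rho\|_\rho^2$. We fix $0<\delta<1$. Unless otherwise stated, $C$ denotes an absolute constant that may change from line to line.

### 2.1. Cuts and votes

Let $\mathcal C$ be a family of subsets of $X$, called cuts, with a probability measure $\pi$. We assume that the indicator $\chi_c(x)$ is jointly measurable in $(x,c)$. The function $\phi_x(c)=2\chi_c(x)-1$ is a unit vector of $L^2(\pi)$.

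A *regression graph* is a rooted directed acyclic graph whose inner nodes test membership in a cut and whose leaves carry real values. Drawing a cut and testing membership each count as one computational step.

**Example 1.** Let $X$ be a compact subset of the sphere $S^{d-1}$. A random cut is $\{x\in X:\xi\cdot x>0\}$, with $\xi$ standard Gaussian. These are the hemispheres of [3, Example 2], restricted to $X$.

Both algorithms begin by drawing $N=\lceil m^4\log(400m/\delta)\rceil$ independent cuts $c_1,\dots,c_N$, as in the method of random features [19]. We have not optimized $N$. Define the unit vector

$$\Phi_x=(2N)^{-1/2}\big(\phi_x(c_1),\dots,\phi_x(c_N),\sqrt N\big).$$

For $a\in\mathbb R^{N+1}$, let $[a]$ be obtained by rounding each coordinate toward zero to a multiple of $1/(mN)$. Then $|a-[a]|\le1/m$. The *votes* form the finite symmetric class

$$\mathcal G=\{x\mapsto[a]\cdot\Phi_x:\ |a|\le1\}.$$

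A cell can be divided according to the sign of a vote by ordinary splits and merges. Split by $c_1,\dots,c_N$ in turn, and after step $i$ merge the parts that share the value of $mN\sum_{j\le i}[a]_j\phi_x(c_j)$. This is an integer of modulus at most $mN^{3/2}$, so $O(mN^{5/2})$ nodes suffice.

### 2.2. Description of the algorithms

The first algorithm receives the constant $V\ge M$ of Hypothesis 1. Put

$$A=V/M+\sqrt{\log(2/\delta)},\qquad \beta=4/3.$$

If $m<16A^2$, it returns $0$. Otherwise let $T$ be the largest integer with $\beta^{5T}\le m/A^2$, and set

$$r_t=M\beta^{-t},\qquad \Delta_t=r_t/8,\qquad m_t=\lfloor m\beta^{(t-T)/2}/8\rfloor .$$

We have $\sum_{t<T}m_t\le m$. Since $m\beta^{-T/2}\ge m^{9/10}\ge8$, we also have

$$m_t\ge m\beta^{(t-T)/2}/16. \tag{1}$$

Stage $t$ uses its own block of $m_t$ samples, whose empirical mean is written $\hat{\mathbb E}_t$.

At stage $t$ we have a function $f_t$ and the partition $\mathcal P_t$ of $X$ into its level sets. Let $\tau_t(s)=\min(1,\max(s,0)/\Delta_t)$. For a cell $\ell=\{f_t=\theta\}$, a sign $\sigma=\pm1$ and functions $h,g$, define

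$$Z^\sigma_{h,g}(x,y)=\chi_\ell(x)\,\big(\sigma(y-\theta)-\Delta_t\big)\,\tau_t\big(\Delta_t-\sigma h(x)\big)\,\tau_t\big(g(x)\big).$$

A positive mean of $Z^{+}_{h,g}$ shows that $g$ has found a region where $h$ is low although the outputs are high. We choose the $h$ that is hardest to refute in this way, in the spirit of minimum distance estimation [22].

**Algorithm 1.**

- Set $f_0=0$.
- For $t=0,\dots,T-1$ and each cell $\ell=\{f_t=\theta\}$ of $\mathcal P_t$:
  - choose $h_\ell\in5V\mathcal G$ minimizing $\max_{\sigma,\ g\in5V\mathcal G}\hat{\mathbb E}_tZ^\sigma_{h,g}$;
  - split: give the value $\theta+3\Delta_t$ to $\ell\cap\{h_\ell>0\}$ and $\theta-3\Delta_t$ to the rest of $\ell$;
  - merge: define $f_{t+1}$ by rounding these values to a nearest multiple of $2\Delta_t$ and clipping to $[-M,M]$.
- Output $\hat f=f_T$.

The values of $f_t$ lie in a deterministic set with at most $9\beta^t$ elements. Hence $\hat f$ is a regression graph of size polynomial in $m$ and $\log(1/\delta)$.

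The second algorithm runs in polynomial time and does not need $V$. It adapts a known scheme for swap multicalibration [12], [7], which combines one gradient descent [23] per level with a mixture of two adjacent levels [8].

Let $k=\lceil m^{1/3}\rceil$, $\eta=M^{-1}\sqrt{k/m}$, and $\theta_j=-M+2Mj/k$ for $0\le j\le k$. Given votes $h_0,\dots,h_k$ and a point $x$, let $j$ be the least index with $h_j(x)\le0$, or $j=k$ if there is none. Set $p(x)=\theta_j$. If $j\ge1$ and $h_j(x)\le 0$, let $q(x)$ be the probability vector supported on $\{j-1,j\}$ with

$$q_{j-1}(x)h_{j-1}(x)+q_j(x)h_j(x)=0.$$

Otherwise let $q(x)$ be the unit mass at $j$.

**Algorithm 2.**

- Set $a_j^1=0$ for $0\le j\le k$.
- For $t=1,\dots,m$:
  - form $p^t$ and $q^t$ from the votes $h_j^t(x)=[a_j^t]\cdot\Phi_x$;
  - let $a_j^{t+1}$ be the projection of $a_j^t+\eta q_j^t(x_t)(y_t-\theta_j)\Phi_{x_t}$ onto the unit ball.
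- Output $\hat f=m^{-1}\sum_tp^t$.

Each $p^t$ is determined by the signs of $k+1$ votes, and each partial sum of the $p^t$ takes at most $km+1$ values. Merging equal partial sums produces a regression graph for $\hat f$ in time polynomial in $m$ and $\log(1/\delta)$.

### 2.3. Error analysis

The following assumption is Hypothesis 3 of [3].

**Hypothesis 1.** For every probability measure $\nu$ on $X$, the function $f=f_\rho$ satisfies

$$\mathrm{var}_\nu^2(f)\le4V^2\int_{\mathcal C}\mathrm{cov}_\nu^2(f,\chi_c)\,d\pi(c). \tag{2}$$

Increasing $V$ preserves (2), and we always take $V\ge M$.

**Theorem 1.** *Under Hypothesis 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\|\hat f-f_\rho\|_\rho^2\le CM^2\Big(\frac{V^2/M^2+\log(2/\delta)}{m}\Big)^{2/5}.$$

The proof uses Theorem 3 and Propositions 1, 2 and 3. The propositions are proved in Appendix A.

*Proof.* The claim is trivial if $m<16A^2$, so assume the contrary. For each level $\theta$, Theorem 3 provides a function $g_\theta(x)=\langle w_\theta,\phi_x\rangle+b_\theta$ with $\|w_\theta\|\le V$ and

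$$(f_\rho-\theta)\,g_\theta\ge(f_\rho-\theta)^2\quad\text{on }X. \tag{3}$$

If $|\theta|\le2M$, then $|b_\theta|\le3V$. We first replace these functions by multiples of votes.

**Proposition 1.** *Let $\Theta\subset[-2M,2M]$ be a deterministic set of at most $100m$ levels. With probability at least $1-\delta/2$ over the cuts, every $\theta\in\Theta$ has a function $\tilde g_\theta\in5V\mathcal G$ with*

$$\int|\tilde g_\theta-g_\theta|\,d\rho_X\le9V/m .$$

We apply this to the levels $\theta$ and $\theta\pm\Delta_t$, where $t<T$ and $\theta$ is a possible value of $f_t$. There are at most $27\sum_{t<T}\beta^t\le81m$ of them.

For a cell $\ell=\{f_t=\theta\}$, define the set of mistakes and the sampling error by

$$D_\ell=\bigcup_{\sigma=\pm1}\{x\in\ell:\ \sigma(f_\rho(x)-\theta)\ge2\Delta_t,\ \sigma h_\ell(x)\le0\},$$

$$\epsilon_\ell=\max_{\sigma,\ h,g\in5V\mathcal G}\big|\hat{\mathbb E}_tZ^\sigma_{h,g}-\mathbb E_\rho Z^\sigma_{h,g}\big| .$$

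**Proposition 2.** *On the event of Proposition 1, every $\ell\in\mathcal P_t$ with $t<T$ satisfies*

$$\Delta_t^2\,\rho_X(D_\ell)\le4\Delta_t\epsilon_\ell+108MV/m .$$

**Proposition 3.** *With probability at least $1-\delta/2$, for all $t<T$,*

$$\Delta_t\sum_{\ell\in\mathcal P_t}\epsilon_\ell\le CM^2A\sqrt{\beta^t/m_t}.$$

Assume that both events occur, and follow a point $x$ through the stages. Initially $|f_\rho(x)-f_0(x)|\le r_0$. Suppose that $x\in\ell=\{f_t=\theta\}$, that $|f_\rho(x)-\theta|\le r_t=8\Delta_t$, and that $x\notin D_\ell$.

If $h_\ell(x)>0$, then $f_\rho(x)-\theta\in[-2\Delta_t,8\Delta_t]$, so $f_\rho(x)$ is within $5\Delta_t$ of $\theta+3\Delta_t$. The other case is symmetric. Rounding adds at most $\Delta_t$, and clipping does not increase the error. Therefore

$$|f_\rho(x)-f_{t+1}(x)|\le6\Delta_t=r_{t+1}.$$

A point that never meets a mistake thus ends with error at most $r_T$. We always have $|f_{s+1}-f_s|\le r_s/2$. So a point whose first mistake occurs at stage $t$ ends with error at most $r_t+\sum_{s\ge t}r_s/2=24\Delta_t$.

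We combine this with Propositions 2 and 3. Since $\#\mathcal P_t\le9\beta^t$ and $\beta^t/m\le\sqrt{\beta^t/m_t}$,

$$\|\hat f-f_\rho\|_\rho^2\le r_T^2+576\sum_{t<T}\sum_{\ell\in\mathcal P_t}\Delta_t^2\rho_X(D_\ell)\le M^2\beta^{-2T}+CM^2A\sum_{t<T}\sqrt{\beta^t/m_t}.$$

By (1), the last sum is at most $4m^{-1/2}\sum_{t<T}\beta^{(T+t)/4}\le C\sqrt{\beta^T/m}$. The theorem follows because $\beta^T$ is within a factor $\beta$ of $(m/A^2)^{1/5}$. □

**Theorem 2.** *Under Hypothesis 1, with probability at least $1-\delta$, the output of Algorithm 2 satisfies*

$$\|\hat f-f_\rho\|_\rho^2\le CMV\Big(m^{-1/3}+\sqrt{\log(2/\delta)/m}\Big).$$

*Proof.* Condition on cuts for which Proposition 1 holds at the levels $\theta_j$. Write $\tilde g_{\theta_j}(x)=5Va_j^*\cdot\Phi_x$ with $|a_j^*|\le1$. For all $x$ and $|y|\le M$,

$$\sum_jq_j^t(x)(y-\theta_j)h_j^t(x)\le2M/k. \tag{4}$$

Indeed, if $h_0^t(x)\le0$, or if all the votes are positive, the sum is nonpositive. In the remaining case it equals $(\theta_j-\theta_{j-1})q^t_{j-1}(x)h^t_{j-1}(x)$, where $j$ is the selected index.

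Projection onto the ball does not increase the distance to $a_j^*$. Expanding $\sum_j|a_j^{t+1}-a_j^*|^2$ and summing over $t$ gives

$$\sum_{t,j}q_j^t(x_t)(y_t-\theta_j)(a_j^*-a_j^t)\cdot\Phi_{x_t}\le\frac{k+1}{2\eta}+2\eta M^2m\le3M\sqrt{km}.$$

Put $S_t=\sum_jq_j^t(x_t)(y_t-\theta_j)\tilde g_{\theta_j}(x_t)$. By (4) and $|a-[a]|\le1/m$,

$$\frac1m\sum_tS_t\le5V\Big(3M\sqrt{k/m}+\frac{2M}k+\frac{2M}m\Big)\le CMVm^{-1/3}.$$

By (3) and Proposition 1, the conditional mean of $S_t$ given the earlier samples is at least

$$\int\sum_jq_j^t\,(f_\rho-\theta_j)^2d\rho_X-\frac{18MV(k+1)}m\ \ge\ \frac12\|p^t-f_\rho\|_\rho^2-\frac{4M^2}{k^2}-\frac{18MV(k+1)}m .$$

Since $|S_t|\le10MV$, Azuma's inequality applies. With probability at least $1-\delta/2$, the average of these conditional means exceeds $m^{-1}\sum_tS_t$ by at most $CMV\sqrt{\log(2/\delta)/m}$. Convexity of the squared norm completes the proof. □

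## 3. Covariance estimate and level sets

Theorem 2 of [3] gives a sufficient condition for (2), namely membership in a ball of an RKHS. The next condition is both necessary and sufficient.

**Theorem 3.** *A measurable $f:X\to[-M,M]$ satisfies (2) for every $\nu$ if and only if, for every $\theta\in\mathbb R$, there is a function $g_\theta(x)=\langle w_\theta,\phi_x\rangle+b_\theta$ with $\|w_\theta\|_{L^2(\pi)}\le V$ and*

$$(f-\theta)\,g_\theta\ge(f-\theta)^2\quad\text{on }X. \tag{5}$$

*One can take $|b_\theta|\le\max(V,M+|\theta|)$.*

*Proof.* Inequality (2) can be written $\mathrm{var}_\nu(f)\le V\|\mathrm{cov}_\nu(f,\phi)\|$, where the covariance is an element of $L^2(\pi)$. If (5) holds, take $\theta=\int f\,d\nu$ and integrate. This gives $\mathrm{var}_\nu(f)\le\langle w_\theta,\mathrm{cov}_\nu(f,\phi)\rangle$, and hence (2).

Conversely, assume (2) and fix $\theta$. Let $X_\pm=\{\pm(f-\theta)>0\}$. If one of these sets is empty, one of the constants $\pm(M+|\theta|)$ satisfies (5).

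Otherwise, take finitely supported probability measures $\mu_\pm$ on $X_\pm$. Let

$$\nu=Z^{-1}|f-\theta|^{-1}(\mu_++\mu_-),$$

where $Z$ normalizes the mass. Then $(f-\theta)\nu=Z^{-1}(\mu_+-\mu_-)$, so the mean of $f$ under $\nu$ is $\theta$. After canceling $Z$, inequality (2) becomes

$$\int f\,d(\mu_+-\mu_-)\le V\Big\|\int\phi_x\,d(\mu_+-\mu_-)\Big\| . \tag{6}$$

Let $S$ be a finite subset of $X_+\times X_-$. Apply (6) to the marginals of any probability measure on $S$. It shows that some $w$ of norm at most $V$ makes the average of

$$\langle w,\phi_x-\phi_{x'}\rangle-f(x)+f(x') \tag{7}$$

nonnegative. We may take $w$ in the finite-dimensional span of the vectors involved. By the minimax theorem, a single $w$ then makes (7) nonnegative for every $(x,x')\in S$. By weak compactness of the ball, a single $w$ does so on all of $X_+\times X_-$.

For this $w$, the function $f(x)-\theta-\langle w,\phi_x\rangle$ has a supremum over $X_+$ that does not exceed its infimum over $X_-$. Choose $b_\theta$ between the two. Then $g_\theta\ge f-\theta$ on $X_+$ and $g_\theta\le f-\theta$ on $X_-$, which is (5). Finally, $g_\theta$ takes both signs, so $|b_\theta|\le V$. □

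The RKHS condition of [3] is the case in which $f(x)=\langle w,\phi_x\rangle$, so that one vector serves every level. In general the vectors $w_\theta$ may be very different from one another. Both lower bounds exploit this freedom.

**Example 1 (continued).** For $|x|=1$ we have $\mathbb E[\xi\,\mathrm{sign}(\xi\cdot x)]=\varkappa x$, where $\varkappa=\mathbb E|\xi_1|>3/4$. Thus $v\cdot x=\langle w,\phi_x\rangle$ for $w(c)=\varkappa^{-1}\mathbb E[v\cdot\xi\mid c]$, and $\|w\|\le\frac43|v|$. Hypothesis 1 therefore holds whenever (5) can be met, for every $\theta$, by an affine function

$$g_\theta(x)=v\cdot x+b,\qquad|v|\le\tfrac34V. \tag{8}$$

## 4. Lower bounds

This section takes place in the setting of Example 1. We will use the following consequence of the $\chi^2$ bound on the Kullback–Leibler divergence. For two laws on $\{-M,M\}$ with means $a$ and $b$, where $|b|\le2M/3$,

$$\mathrm{KL}\le\frac{(a-b)^2}{M^2-b^2}\le\frac{2(a-b)^2}{M^2}. \tag{9}$$

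### 4.1. Arbitrary estimators

**Theorem 4.** *Let $V\ge M$ and $m\ge V^2/M^2$. There is a finite subset $X$ of a sphere with the following property. For every estimator, some $\rho$ satisfying Hypothesis 1 gives, with probability at least $1/7$,*

$$\|\hat f-f_\rho\|_\rho^2\ge2^{-15}M^2\Big(\frac{V^2}{M^2m}\Big)^{2/5}.$$

*Proof.* We use Assouad's method [21]. Put

$$k=\lceil(mM^2/V^2)^{1/5}\rceil,\qquad\gamma=\frac M{32k},\qquad n=\Big\lfloor\frac{V^2}{32\gamma^2}\Big\rfloor\ge\frac{16k^2V^2}{M^2}.$$

Take orthonormal vectors $e_0$ and $e_{ji}$, for $0\le j<k$ and $1\le i\le n$. Let $s_j=j/(2k)$, and let $\rho_X$ be uniform on the set $X$ of points

$$x_{ji}=s_je_0+(1-s_j^2)^{1/2}e_{ji}.$$

For an array $\sigma$ of signs, let the outputs be $\pm M$ with mean $f_\sigma(x_{ji})=\gamma(4j+\sigma_{ji})$. Note that $|f_\sigma|\le M/8$.

To verify the hypothesis at a level $\theta$, choose $j$ minimizing $|4j\gamma-\theta|$. Set $g_\theta(x)=v\cdot x-2\theta$, where

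$$v=16k\gamma\,e_0+2\gamma(1-s_j^2)^{-1/2}\sum_i\sigma_{ji}e_{ji}.$$

At the points $x_{ji}$ we have $g_\theta=2(f_\sigma-\theta)$. At $x_{li}$ with $l\ne j$ we have $g_\theta=2(4l\gamma-\theta)$ and $|4l\gamma-\theta|\ge2\gamma$. In both cases (5) holds. Moreover $|v|^2\le M^2/4+16\gamma^2n/3\le5V^2/12$, which gives (8).

By (9), changing one sign changes the law of the sample by a divergence of at most $8m\gamma^2/(knM^2)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Draw $\sigma$ uniformly, and let $W$ be the fraction of points at which $|\hat f-f_\sigma|\ge\gamma$. The two possible values at a point differ by $2\gamma$, so each point is counted with probability at least $1/4$. Hence $\mathbb EW\ge1/4$ and $\Pr(W\ge1/8)\ge1/7$. The latter bound also holds for some fixed $\sigma$. To conclude, note that the excess risk is at least $\gamma^2W$ and that $k\le2(mM^2/V^2)^{1/5}$. □

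### 4.2. Polynomial-time estimators

An estimator is *polynomial-time* if it is a randomized algorithm that, in time polynomial in $m$ and $d$, returns a function that can be evaluated in polynomial time. The function need not be a regression graph. As is usual for the assumption below, real numbers are given to polynomially many digits, and we describe the reduction in exact arithmetic.

**Hypothesis 2 (continuous learning with errors).** For every integer $\kappa\ge1$, no randomized algorithm running in time polynomial in $n$ distinguishes the following two sources of independent samples with advantage bounded away from zero for all large $n$. A sample is a pair $(\xi,z)$ with $\xi\sim N(0,I_n)$.

1. *Planted:* $z=n\,\omega\cdot\xi+e \bmod 1$, where $e\sim N(0,n^{-2\kappa})$, and the secret $\omega$ is uniform on $S^{n-1}$ and common to all samples.
2. *Null:* $z$ is uniform on $\mathbb R/\mathbb Z$ and independent of $\xi$.

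Bruna, Regev, Song and Tang [1] proved that such a distinguisher would give a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors. Their theorem requires frequency at least $2\sqrt n$ and a polynomially bounded ratio of frequency to noise. In their normalization, our frequency is $\sqrt{2\pi}\,n$ and our noise is $\sqrt{2\pi}\,n^{-\kappa}$. See [11] for a classical reduction from ordinary learning with errors.

**Theorem 5.** *Assume Hypothesis 2, and let $\varepsilon>0$. No polynomial-time estimator has the following guarantee for all large $m$: for every $d\le m$, every compact $X\subset S^{d-1}$ and every $\rho$ satisfying Hypothesis 1 with $M=1$ and $V=3$,*

$$\Pr\big(\|\hat f-f_\rho\|_\rho^2\le m^{-1/3-\varepsilon}\big)\ge1/2 .$$

Hiding a polynomial threshold along a secret direction, and linearizing it by tensor powers, is the approach of [6], [20]. Smoothing a periodic law by varying its period comes from [5], [6]. The additional difficulty here is that all levels of the function must be separated, in polynomially many copies at once, with a bounded total norm. We achieve this with a divided difference on the nodes $\lambda^{-1/j}$. Propositions 4 and 5 are proved in Appendix B.

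*Proof.* Fix an integer $k$ so large that $H=\sum_{j\le k}1/j$ satisfies

$$H\ge4,\qquad\frac{2H+13}{6H+13}<\frac13+\varepsilon. \tag{10}$$

In this proof and in Appendix B, constants may depend on $k$, and $n$ is large. We take $\kappa=2k+1$.

*Step 1. A function of one variable.* For $1\le j\le k$, put

$$\lambda=n^{2k},\quad u_j=\lambda^{-1/j},\quad U_j=u_1\cdots u_j,\quad U=U_k=\lambda^{-H},\quad\alpha_j=\frac U{\prod_{i\ne j}(u_j-u_i)}.$$

The sum $\sum_j\alpha_j\psi(u_j)$ is $U$ times the divided difference of $\psi$ of order $k-1$. In particular $\sum_j\alpha_j=0$. Since $u_{j+1}/u_j\to\infty$, we have $|\alpha_j|=(1+o(1))U_ju_j^{1-j}$. Using $U_j\le u_1u_j^{j-1}$ and $u_j^{-j}=\lambda$, we obtain

$$|\alpha_j|\le2\min(\lambda^{-1},\lambda U_j),\qquad|\alpha_1|\ge(2\lambda)^{-1}. \tag{11}$$

Set $\alpha_0=\alpha_{k+1}=0$, $I_0=[-u_1,0]$, and $I_j=[2u_j,3u_j]$ for $1\le j\le k$. Let $F:\mathbb R\to\mathbb R$ be the continuous function that passes linearly from $\alpha_j$ to $\alpha_{j+1}$ on each $I_j$ and is locally constant elsewhere.

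**Proposition 4.** *For every $|t|\le1$ there is a polynomial $G_t$ of degree at most $k+1$, with coefficients bounded by $C\lambda^2/\max(|t|,U)$, such that $(F-t)G_t\ge(F-t)^2$ on $\mathbb R$.*

*Step 2. The regression functions.* Put

$$\gamma=U\lambda^{-5},\qquad B=\lceil(\gamma U)^{-1}\rceil,\qquad m=\lfloor B^3/\lambda^2\rfloor,\qquad o_i=\frac i{2B}\quad(1\le i\le B).$$

For $\zeta\in\mathbb R^{n+1}$ with $|\zeta|\le n$, define

$$\Psi(\zeta)=\frac1{2\sqrt{k+2}}\bigoplus_{l=0}^{k+1}(\zeta/n)^{\otimes l},\qquad x(i,\zeta)=\Big(o_i,\ e_i\otimes\Psi(\zeta),\ \sqrt{1-o_i^2-|\Psi(\zeta)|^2}\Big),$$

where $e_1,\dots,e_B$ is the standard basis of $\mathbb R^B$. The map $x(\cdot,\cdot)$ is injective. Its image $X$ is a compact subset of $S^{d-1}$, with $d\le CBn^{k+1}\le m$.

Given unit vectors $\omega_1,\dots,\omega_B\in\mathbb R^n$, put $s_i=n(-\omega_i,1)$ and

$$f(x(i,\zeta))=o_i+\gamma F(s_i\cdot\zeta). \tag{12}$$

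We claim that $f$ satisfies Hypothesis 1 with $V=3$. Fix $\theta$ and let $t_i=(\theta-o_i)/\gamma$. Define

$$g_\theta(x(i,\zeta))=\begin{cases}\gamma\,G_{t_i}(s_i\cdot\zeta)&\text{if }|t_i|\le1,\\2(o_i-\theta)&\text{if }|t_i|>1.\end{cases}$$

Inequality (5) follows from Proposition 4 in the first case and from $|F|\le1$ in the second.

The function $2(o_i-\theta)$ is affine in the first coordinate of $x$, with slope $2$. When $|t_i|\le1$, we must add to it the polynomial $\gamma(G_{t_i}(s_i\cdot\zeta)+2t_i)$. Since $|ns_i|^{k+1}\le C\lambda^2$, this polynomial equals $v_i\cdot\Psi(\zeta)$ with

$$|v_i|\le C\gamma\lambda^4/\max(|t_i|,U).$$

The numbers $t_i$ are spaced at least $U/4$ apart. Hence

$$\sum_{i:\,|t_i|\le1}|v_i|^2\le C\gamma^2\lambda^8/U^2=C\lambda^{-2}\le1 .$$

Thus $g_\theta$ is affine in $x$, with slope of norm at most $\sqrt5<9/4$. The claim follows from (8).

*Step 3. Transformation of a sample.* Given $(\xi,z)$, draw $J$ uniformly from $\{1,\dots,k\}$. Draw $\xi'$ from the set $\{t\in\mathbb R:nt\equiv z+u_J \bmod 1\}$, with probabilities proportional to $e^{-t^2/2}$. Independently, draw $R>0$ with $nR^2\sim\chi^2_n$. Put $\zeta_0=(\xi,\xi')/R$. Let $\zeta=\zeta_0$ if $|\zeta_0|\le n$, and $\zeta=0$ otherwise.

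For the null source, $\zeta$ is independent of $J$. For the planted source with secret $\omega$, let $\mu_\omega$ be the law of $\zeta$, and write $F_\omega(\zeta)=F(s\cdot\zeta)$ with $s=n(-\omega,1)$.

**Proposition 5.** *For the planted source and every $\omega$, in the norm of $L^2(\mu_\omega)$,*

$$\big\|\mathbb E[\alpha_J\mid\zeta]-F_\omega\big\|\le\sqrt\lambda\,U,\qquad\|F_\omega\|^2\ge\lambda^{-3}.$$

Define $\rho$ as follows. Draw $i$ uniformly, draw $\zeta\sim\mu_{\omega_i}$, and give $x(i,\zeta)$ an output $\pm1$ with mean (12). By Step 2, this measure satisfies Hypothesis 1.

*Step 4. The distinguisher.* Suppose that an estimator with the stated guarantee exists. Given an unknown source, choose an index $i^*$ uniformly, and choose independent uniform secrets $\omega_i$ for $i\ne i^*$.

Generate $m$ examples, each with a uniform index $i$. If $i\ne i^*$, follow the definition of $\rho$. If $i=i^*$, transform a sample from the source as in Step 3, and give $x(i,\zeta)$ an output $\pm1$ with mean $o_i+\gamma\alpha_J$.

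Run the estimator on these examples, and let $h(\zeta)$ be $(\hat f(x(i^*,\zeta))-o_{i^*})/\gamma$ clipped to $[-1,1]$. Estimate

$$\Gamma=\mathbb E[\alpha_Jh(\zeta)]$$

from $\lambda^7$ fresh transformed samples of the source. By Chebyshev's inequality, the error is less than $\lambda^{-3}/8$ with probability $1-o(1)$. Answer "planted" if the estimate is at least $\lambda^{-3}/8$. The whole procedure takes time polynomial in $n$.

For the null source, $\Gamma=0$ because $\sum_j\alpha_j=0$. The answer is then "planted" with probability $o(1)$.

For the planted source, let $\omega_{i^*}=\omega$, and condition on $i^*$ and all the secrets. Our examples have the same input marginal as $\rho$. By (9) and Proposition 5, the divergence of their joint law from $\rho^m$ is at most

$$2(m/B)\gamma^2\lambda U^2\le8/\lambda .$$

At a cost of $o(1)$ in probability, we may therefore suppose that the examples come from $\rho^m$. In that experiment, $i^*$ is independent of $(\omega_1,\dots,\omega_B,\hat f)$.

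We have $m\sim\lambda^{6H+13}$ and $\gamma^2\lambda^{-3}=\lambda^{-2H-13}$. By (10), $m^{-1/3-\varepsilon}=o(\gamma^2\lambda^{-3})$. The excess risk is the average of the errors on the $B$ copies. Markov's inequality over $i^*$ now shows that, with probability at least $1/2-o(1)$,

$$\|h-F_\omega\|^2\le\lambda^{-3}/4\le\|F_\omega\|^2/4 .$$

On this event, Proposition 5 and $H\ge4$ give

$$\Gamma\ge\langle F_\omega,h\rangle-\sqrt\lambda\,U\ge\tfrac12\lambda^{-3}-\lambda^{1/2-H}\ge\tfrac14\lambda^{-3}.$$

The distinguisher thus has advantage at least $1/2-o(1)$, contrary to Hypothesis 2. □

## Appendix A. Proofs of Propositions 1, 2, and 3

*Proof of Proposition 1.* Fix $\theta$, write $w=w_\theta$ and $b=b_\theta$, and let $s=\log(400m/\delta)$. Put $w'=w\chi_{\{|w|\le mV\}}$ and

$$g'(x)=\langle w',\phi_x\rangle+b,\qquad g''(x)=\frac1N\sum_jw'(c_j)\phi_x(c_j)+b .$$

Then $|g'-g_\theta|\le\|w\|^2/(mV)\le V/m$ everywhere.

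For each $x$, the variable $g''(x)$ has mean $g'(x)$ and variance at most $V^2/N$. So $\int|g''-g'|\,d\rho_X$ has mean at most $V/m$. Replacing one cut changes it by at most $2mV/N$. By McDiarmid's inequality, it is at most $V/m+mV\sqrt{2s/N}\le3V/m$, except with probability $e^{-s}$.

By Hoeffding's inequality, again except with probability $e^{-s}$,

$$\frac1N\sum_jw'(c_j)^2\le V^2+m^2V^2\sqrt{s/(2N)}\le2V^2 .$$

In that case $g''(x)=a\cdot\Phi_x$ with $|a|^2\le2(2V^2+9V^2)<25V^2$. Rounding $a/(5V)$ gives an element of $5V\mathcal G$ within $5V/m$ of $g''$. The three errors add up to at most $9V/m$. The total probability of failure is at most $200me^{-s}=\delta/2$. □

*Proof of Proposition 2.* Write $\Delta=\Delta_t$, $\tau=\tau_t$ and $\varsigma=27MV/(m\Delta)$. We have $|\sigma(y-\theta)-\Delta|\le3M$, and $\tau$ is $1/\Delta$-Lipschitz. Hence exchanging a function $g_{\theta'}$ with $\tilde g_{\theta'}$, in either index of $Z$, changes $\mathbb E_\rho Z$ by at most $\varsigma$.

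If $\tau(\Delta-\sigma g_\theta(x))>0$, then $\sigma g_\theta(x)<\Delta$, and (3) forces $\sigma(f_\rho(x)-\theta)<\Delta$. Thus $\mathbb E_\rho Z^\sigma_{g_\theta,g}\le0$ for all $\sigma$ and $g$. Comparing the minimizer $h_\ell$ with the candidate $\tilde g_\theta$, we obtain

$$\mathbb E_\rho Z^\sigma_{h_\ell,g}\le\varsigma+2\epsilon_\ell\qquad\text{for all }\sigma\text{ and all }g\in5V\mathcal G .$$

Take $g=\sigma\tilde g_{\theta+\sigma\Delta}$, and then replace it by $g^*=\sigma g_{\theta+\sigma\Delta}$. This gives

$$\mathbb E_\rho Z^\sigma_{h_\ell,g^*}\le2\varsigma+2\epsilon_\ell .$$

Let $v=\sigma(f_\rho-\theta)-\Delta$. By (3), $vg^*\ge v^2$. Therefore $\tau(g^*)=0$ where $v<0$, and $\tau(g^*)=1$ where $v\ge\Delta$. The integrand $v\,\tau(\Delta-\sigma h_\ell)\,\tau(g^*)$ is thus nonnegative, and it is at least $\Delta$ where $v\ge\Delta$ and $\sigma h_\ell\le0$. Adding the estimates for the two signs gives $\Delta\rho_X(D_\ell)\le4\varsigma+4\epsilon_\ell$. □

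*Proof of Proposition 3.* We use the vector contraction inequality of [17]. If $\psi_i:\mathbb R^2\to\mathbb R$ are $L$-Lipschitz, and $(h,g)$ ranges over a finite class, then

$$\mathbb E\max_{h,g}\sum_i\varepsilon_i\psi_i(h(x_i),g(x_i))\le\sqrt2L\ \mathbb E\max_{h,g}\sum_i\big(\varepsilon_ih(x_i)+\varepsilon_i'g(x_i)\big),$$

where $\varepsilon_i,\varepsilon_i'$ are independent uniform signs.

Condition on the cuts and on the earlier blocks, so that $\mathcal P_t$ is fixed. Suppose that $n_\ell$ points of block $t$ fall in $\ell$. At these points, $Z^\sigma_{h,g}$ is a $3\sqrt2M/\Delta_t$-Lipschitz function of $(h(x),g(x))$. At the other points it vanishes. Since $|\Phi_x|=1$,

$$\mathbb E\max_{h\in5V\mathcal G}\sum_{x_i\in\ell}\varepsilon_ih(x_i)\le5V\sqrt{n_\ell}.$$

The class of the $Z^\sigma_{h,g}$ contains $0$, so $\epsilon_\ell$ is at most a sum of four one-sided maxima, two for each $\sigma$. Symmetrization, contraction and Jensen's inequality give

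$$\mathbb E\epsilon_\ell\le C\frac{MV}{\Delta_t}\sqrt{\rho_X(\ell)/m_t}.$$

By the Cauchy–Schwarz inequality, $\sum_\ell\sqrt{\rho_X(\ell)}\le3\beta^{t/2}$.

Replacing one sample changes $\sum_\ell\epsilon_\ell$ by at most $6M/m_t$. By McDiarmid's inequality, except with probability $2^{-t-2}\delta$,

$$\Delta_t\sum_\ell\epsilon_\ell\le CMV\sqrt{\beta^t/m_t}+CM\Delta_t\sqrt{\log(2^{t+2}/\delta)/m_t}.$$

Finally, $\Delta_t\sqrt{\log(2^{t+2}/\delta)}\le CM\sqrt{\log(2/\delta)}$. A union bound over $t$ finishes the proof. □

## Appendix B. Proofs of Propositions 4 and 5

*Proof of Proposition 4.* It suffices to treat $t\notin\{\alpha_0,\dots,\alpha_k\}$. The remaining values follow by taking a convergent subsequence of coefficient vectors.

Let $S$ be the set of indices $i$ for which $F-t$ has a zero $z_i$ in $I_i$. These are all the zeros, and the sign changes at each of them. If $S$ is empty, take $G_t=\pm2$. Otherwise let

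$$P(u)=\pm\prod_{i\in S}(u-z_i),$$

with the sign chosen so that $P$ and $F-t$ have the same sign everywhere. The coefficients of $P$ are at most $2^{k+1}$ in modulus.

Put $u_0=u_1$ and $U_0=1$. By (11), $F$ is $4$-Lipschitz. Distinct intervals $I_i$ and $I_l$ are at distance at least $\max(u_i,u_l)$. Given $u$, let $z_l$ be a nearest zero. Then $|F(u)-t|\le4|u-z_l|$, and every other zero satisfies $|u-z_i|\ge|z_i-z_l|/2\ge u_i/2$. With $j=\max S$, it follows that

$$|P(u)|\ge2^{-k-3}\,u_0U_j\,|F(u)-t| .$$

Now $t$ lies between $\alpha_j$ and $\alpha_{j+1}$, so (11) gives $|t|\le2\lambda U_j$. Also $U\le U_j$. Hence $u_0U_j\ge\max(|t|,U)/(2\lambda^2)$, and we may take

$$G_t=\frac{2^{k+4}\lambda^2}{\max(|t|,U)}\,P .\qquad\square$$

*Proof of Proposition 5.* Let $\varphi$ be the standard normal density on $\mathbb R$. An admissible value $t$ of $\xi'$ is chosen with probability $\varphi(t)/(n\vartheta(t))$, where $\vartheta(t)=n^{-1}\sum_{l\in\mathbb Z}\varphi(t+l/n)$. By Poisson summation, $\vartheta=1+O(e^{-n})$ uniformly.

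By construction there is an integer $L$ with

$$n\xi'-n\,\omega\cdot\xi=L+e+u_J .$$

Write $v=L+e$ and $u=s\cdot\zeta_0=(v+u_J)/R$. Consider the event

$$\mathcal A=\{|e|\le u_1/4,\quad 3/4\le R\le5/4,\quad|\xi|^2+\xi'^2\le2n\}.$$

The standard deviation of $e$ is $u_1/n$. Gaussian and $\chi^2$ tail bounds therefore give $\Pr(\mathcal A^c)\le e^{-n/C}$. On $\mathcal A$ we have $\zeta=\zeta_0$.

*Case $L=0$.* On $\mathcal A\cap\{L=0\}$, the number $u$ lies in $[\frac35u_J,\frac53u_J]$. Consequently

$$F(u)=\alpha_J . \tag{13}$$

Condition on $J$, $\xi$ and $e$, with $|\omega\cdot\xi|\le1$ and $|e|\le1$. The value of $\xi'$ that gives $L=0$ then has modulus at most $2$, so it is chosen with probability at least $1/(Cn)$. Hence $\Pr(\mathcal A,\,L=0,\,J=1)\ge1/(Cn)$. By (11),

$$\|F_\omega\|^2\ge\alpha_1^2/(Cn)\ge\lambda^{-3},$$

which is the second assertion.

*Case $L\ne0$.* On $\mathcal A\cap\{L\ne0\}$ we have $|v|\ge3/4$ and $|u|\ge1/2$, so $F(u)=0$. We compute the conditional law of $J$ given $\mathcal F=\sigma(L,e,\zeta_0)$.

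For fixed $(J,L,e)$, change variables from $(\xi,R)$ to $(\xi/R,u)$. The latter pair is a fixed invertible linear image of $\zeta_0$. The inverse change has $R=(v+u_J)/u$ and Jacobian $R^{n+1}/|u|$. The density of $R$ is proportional to $R^{n-1}e^{-nR^2/2}$. Thus, up to a factor that does not depend on $J$, the joint density of $(J,L,e,\zeta_0)$ is

$$\big(1+O(e^{-n})\big)\,R^{2n}\exp\big(-R^2(|\zeta_0|^2+n)/2\big),\qquad R=(v+u_J)/u>0 .$$

All the numbers $v+u_j$ have the same sign, so the constraint $R>0$ excludes no value of $J$. Hence $\Pr(J=j\mid\mathcal F)$ is proportional to $(1+O(e^{-n}))\psi(u_j)$, where

$$\psi(t)=(1+t/v)^{2n}\exp\Big(-K\big((1+t/v)^2-1\big)\Big),\qquad K=\frac{v^2(|\zeta_0|^2+n)}{2u^2}.$$

On the event under consideration,

$$K=\frac12\Big(\frac v{v+u_J}\Big)^2\big(|\xi|^2+\xi'^2+nR^2\big)\le Cn .$$

It follows that $1/C\le|\psi|\le C$ on the complex disc $|t|\le1/n$. The nodes $u_j$ lie in $[0,n^{-2}]$, where Cauchy's estimate gives $|\psi^{(k-1)}|\le Cn^{k-1}$. By the mean value theorem for divided differences, $|\sum_j\alpha_j\psi(u_j)|\le CUn^{k-1}$. Since $\sum_j\psi(u_j)\ge1/C$, we obtain

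$$\big|\mathbb E[\alpha_J\mid\mathcal F]\big|\le CUn^{k-1}+Ce^{-n}\qquad\text{on }\mathcal A\cap\{L\ne0\}. \tag{14}$$

To combine the two cases, put $D=\alpha_J-F(u)$, so that $|D|\le1$. The event $\{L=0\}$ belongs to $\mathcal F$. By (13) and Jensen's inequality, it contributes at most $\Pr(\mathcal A^c)$ to the second moment of $\mathbb E[D\mid\mathcal F]$. On $\{L\ne0\}$ we use (14) inside $\mathcal A$ and the bound $|D|\le1$ outside it. Thus

$$\|\mathbb E[D\mid\mathcal F]\|_{L^2}\le CUn^{k-1}+Ce^{-n/C}.$$

Finally, $\zeta$ is $\mathcal F$-measurable, and $F(u)=F_\omega(\zeta)$ on $\mathcal A$. A bound of the same form therefore holds for $\|\mathbb E[\alpha_J\mid\zeta]-F_\omega\|$. Since $U$ is a fixed power of $1/n$, this bound is at most $n^kU=\sqrt\lambda\,U$ for large $n$. □

## References

[1] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

[2] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

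[3] A. Caponnetto and S. Smale. Risk bounds for random regression graphs. *Foundations of Computational Mathematics*, 7, 2007. Statements are cited from the preprint of December 31, 2005.

[4] N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[5] I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

[6] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[7] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

[8] D. P. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 29, 1999.

[9] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

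[10] P. Gopalan, M. P. Kim, and O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*, 2023.

[11] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

[12] L. Hu, H. Luo, S. Senapati, and V. Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.

[13] A. Kalai. Learning monotonic linear functions. *COLT*, 2004.

[14] A. T. Kalai. Learning nested halfspaces and uphill decision trees. *COLT*, 2007.

[15] H. Luo, S. Senapati, and V. Sharan. Improved bounds for swap multicalibration and swap omniprediction. arXiv:2505.20885, 2025.

[16] Y. Mansour and D. McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 64:103–112, 2002.

[17] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

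[18] P. Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

[19] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *NIPS*, 2008.

[20] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
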